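\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\Td}{\mathbb{T}^d}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}

\title{Exact Field Tails and Resolution Rates\\ in the Homogenization of Random Voronoi Polycrystals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
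Learned surrogates for the cell problem of homogenization are trained and tested on random microstructures, above all on Voronoi polycrystals. The regularity theory that supports them is a worst-case theory, and its exponents degenerate as the contrast grows. We determine the average-case exponents. The setting is the scalar, uniformly elliptic equation in a Poisson--Voronoi polycrystal with independent, identically distributed symmetric conductivities, in any dimension $d\ge2$, either in the whole space or periodized.

We prove that the corrector gradient exceeds $t$ with probability $t^{-p_*+o(1)}$, and we give $p_*$ as a minimum over grain junctions. For planar isotropic grains whose extreme conductivities are $\alpha<\beta$,
\[
p_*=\frac{3\pi}{2\arcsin\frac{\beta-\alpha}{\beta+\alpha}} .
\]
We also find the exact order, in root mean square, at which the corrector of an $N^d$ voxel image converges to the true corrector. Among all corners, only triple junctions affect this order. If each grain has anisotropy ratio at most $15$, then $p_*>3$ and the error is $O(N^{-1/2})$, in every dimension and at every contrast between grains. The numbers $3$ and $1/2$ are optimal, and both conclusions can fail for strongly anisotropic grains.
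\end{abstract}

\section{Introduction}\label{sec:I}

Where several grains of a polycrystal meet, the solution of the cell problem can have an unbounded gradient. Such singularities limit the stability of the solution with respect to the coefficient. They therefore affect both classical and learned methods that see the microstructure through an image.

Bhattacharya, Kovachki, Rajan, Stuart and Trautner \cite{BKRST} asked how discontinuities and corners affect the learning of homogenization. They proved universal approximation theorems and took random Voronoi polycrystals as their principal example. In their experiments the error concentrates at interfaces and corners, and a substantial part of it is attributed to the finite resolution of the input. They left rates open. Their quantitative stability estimate rests on a Meyers exponent, which tends to $2$ as the contrast grows. Restricting to Voronoi geometry does not repair this, because the checkerboard is a Voronoi pattern.

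The error of a learned model, however, is an average over random inputs, and the checkerboard is not a typical input. Severe corners are rare, and the question is whether they are rare enough. This paper answers that question with exact exponents.

Subsection \ref{ssec:PF} fixes notation and lists the contributions. Subsection \ref{ssec:LR} discusses earlier work. Subsection \ref{ssec:SE} states the average-case stability estimates.

\subsection{Problem Formulation}\label{ssec:PF}

Fix $d\ge2$ and $0<\alpha<\beta$. A \emph{coefficient} is a measurable field $A$ of symmetric $d\times d$ matrices with $\alpha I\le A\le\beta I$. Its corrector $\chi$ solves the cell problem
\begin{equation}\label{eq:cell}
-\nabla\cdot(A\nabla u)=0,\qquad u(y)=e\cdot\bigl(y+\chi(y)\bigr),
\end{equation}
for every unit vector $e$. If $A$ is periodic, then $\chi$ is periodic and $\overline Ae=\int_{\Td}A\nabla u$. If $A$ is a stationary ergodic field on $\Rd$, then $\nabla\chi$ is stationary, square integrable and of mean zero, and $\overline Ae=\langle A\nabla u\rangle$; see \cite{JKO}. Here and below
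\[
\langle f\rangle=\EE\int_{[0,1]^d}f(y)\,dy .
\]

We take $A$ to be a Poisson--Voronoi polycrystal, in either of the two forms defined in Section \ref{sec:M}. The grain conductivities are independent with a common law, whose support we denote by $\cS$. The \emph{anisotropy} of a matrix is the ratio of its largest to its smallest eigenvalue. Constants $c,C$ may depend on $d,\alpha,\beta$, the law of the polycrystal and the exponents in the statement. Thus, when a result holds at every contrast, it is the exponent that is uniform and not the constant. Our contributions are these.

\begin{enumerate}
\item For every grain law and every dimension, we identify the exponent $p_*$ of the tail of $|\nabla\chi|$ (Theorem \ref{thm:tail}).
\item We compute $p_*$ in closed form for planar isotropic grains. In every dimension we prove that $p_*>3$ when the anisotropy of each grain is at most $15$. We show that $3$ is optimal and that some bound on the anisotropy is needed (Theorem \ref{thm:exp}).
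\item We show that voxelization, and Fourier truncation in the periodic case, approximate the corrector with order exactly $\min(1/2,\lambda_3)$, unless the medium is homogeneous. Here $\lambda_3$ is the worst singular exponent of a triple junction (Theorem \ref{thm:rate}). Under the same anisotropy bound, the order is $1/2$, as it is for flat interfaces.
\end{enumerate}

Section \ref{sec:M} describes the microstructures and Section \ref{sec:T} states the theorems. Section \ref{sec:L} draws the consequences for learning. The stability estimates, the main theorems and the junction exponents are treated in Appendices \ref{app:A}, \ref{app:B} and \ref{app:C}.

\subsection{Literature Review}\label{ssec:LR}

Neural operators were analyzed for discontinuous cell problems in \cite{BKRST}. Nguyen and Schneider \cite{NS} removed the compactness assumption made there by emulating a Fourier fixed-point scheme, given the exact coefficient. Marcati and Schwab \cite{MS} proved expression rates for elliptic problems in polytopes with data of finite or analytic regularity. For Fourier discretizations of voxel data, Schneider \cite{Schneider} obtained order $1/2$ for the fields and order $1$ for the effective tensor, under regularity hypotheses on the microstructure. Stability in $L^q$ of the coefficient was developed by Bonito, DeVore and Nochetto \cite{BDN}.

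For measurable coefficients, gradients lie in $L^p$ for some $p>2$ \cite{Meyers}. In the plane the threshold is $2K/(K-1)$ with $K=\sqrt{\beta/\alpha}$ \cite{Astala,LN}. For piecewise constant isotropic coefficients, corner exponents have been studied by Kellogg \cite{Kellogg}, Petzoldt \cite{Petzoldt} and Mercier \cite{Mercier}, and the checkerboard is extremal in the plane \cite{PS}. The checkerboard exponent, the oscillation argument of Appendix \ref{app:C} and the isotropic case of our triple junction bound belong to that body of work. Anisotropy is known to produce arbitrarily strong singularities with few materials \cite{ERS}. For a fixed polyhedral partition in three dimensions, conditions on the edge exponents give gradients in $L^p$ with $p>3$ \cite{MERS}. Results for a fixed partition do not control expectations, because their constants depend on the partition. In fact, our planar formula is governed by fourfold junctions, which almost surely do not occur.

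Quantitative stochastic homogenization bounds all moments of the corrector gradient after it has been averaged over a ball of the size of a grain \cite{GNO,DG}. We use this as an input and study what happens at smaller scales. Corners of the macroscopic domain are treated in \cite{JRS}. Distributions of local fields in composites have been computed numerically, for example in \cite{CT}. We know of no earlier determination of the tail exponent, or of the mean resolution rate, for a random polycrystal. The invariant cone in our lower bound is a form of Simon's three-annulus argument \cite{Simon}, and the excitation lemma is a duality argument of Runge type.

\subsection{Stability Estimates}\label{ssec:SE}

A \emph{perturbation} of the polycrystal is a coefficient $A'$ that depends measurably on the seeds and their conductivities, in a way that commutes with integer translations. Its corrector and effective tensor are $\chi'$ and $\overline{A'}$. The exponents $p_*>2$ and $\lambda_3>0$ are defined in Subsection \ref{ssec:def}. Both propositions are proved in Appendix \ref{app:A}.

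\begin{proposition}\label{prop:Lq}
If $1/q<1/2-1/p_*$ and $0<q<\infty$, then every perturbation satisfies
\[
\langle|\nabla\chi-\nabla\chi'|^2\rangle^{1/2}\le C\,\langle|A-A'|^q\rangle^{1/q}.
\]
\end{proposition}

The perturbations caused by imaging are supported near the interfaces, and for these more is true. Let $\cN_\delta$ be the set of points within distance $\delta$ of a grain boundary.

\begin{proposition}\label{prop:interface}
Let $0<s\le1/2$ and $s<\lambda_3$. For every $\delta>0$ and every perturbation that equals $A$ outside $\cN_\delta$,
\[
\langle\one_{\cN_\delta}|\nabla u|^2\rangle+\langle|\nabla\chi-\nabla\chi'|^2\rangle+\EE\,|\overline A-\overline{A'}|\le C\delta^{2s}.
\]
\end{proposition}

If the grains have anisotropy at most $15$, Theorem \ref{thm:exp} allows $q=6$ and $s=1/2$ at every contrast. The mean energy near the interfaces is then at most a constant times the thickness of the layer, as it would be for a bounded field.

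\section{Microstructures}\label{sec:M}

A locally finite set of seeds divides $\Rd$ into Voronoi cells, which we call grains. Each seed carries an independent matrix with the given law, and $A$ equals that matrix on the grain of the seed. Our results hold for both of the following models unless one is specified. Both laws are invariant under all translations.

\paragraph{Whole-Space Polycrystals}
The seeds form a Poisson process of constant intensity on $\Rd$.

\paragraph{Periodic Polycrystals}
The seeds form a Poisson process of constant intensity on $\Td$, conditioned on every point being within distance $1/8$ of a seed, and are repeated periodically. The conditioning keeps a grain away from its own copies. The event has probability tending to one as the intensity grows.

\paragraph{Junctions}
Near a point, a polycrystal resembles a conical pattern. Given distinct vectors $a_1,\dots,a_k\in\Rd$ and matrices $M_1,\dots,M_k\in\cS$, the \emph{junction} with these $k$ generators is the coefficient
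\[
J(y)=M_i\quad\text{if } a_i\cdot y>a_j\cdot y\text{ for all }j\ne i .
\]
It is \emph{inscribed} if the generators can be taken to be unit vectors. An inscribed junction is seen from a point equidistant from $k$ seeds. A general junction is seen around a small cluster of $k$ seeds.

\paragraph{The Checkerboard}
The generators $(\pm1,\pm1,0,\dots,0)/\sqrt2$, with conductivities alternating between $\alpha I$ and $\beta I$, give an inscribed junction with $k=4$.

\paragraph{The Pinwheel}
Take three sectors of angle $2\pi/3$, each a rotated copy of the previous one. Fill them with a single crystal whose most conductive axis lies along the first edge of the sector. This is an inscribed junction with $k=3$.

\section{Tail and Approximation Results}\label{sec:T}

\subsection{Definitions of the Exponents}\label{ssec:def}

\begin{definition}[Singular exponent]
Let $J$ be a coefficient that is invariant under dilations. Consider nonconstant complex solutions $v\in H^1_{\rm loc}(\Rd)$ of $\nabla\cdot(J\nabla v)=0$ that satisfy $v(ty)=t^zv(y)$ for all $t>0$. We define $\lambda(J)$ as the smallest of $1$ and the real parts of their degrees $z$.
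\end{definition}

\begin{definition}[Tail exponent]
Let $\lambda_k$ be the infimum of $\lambda(J)$ over inscribed junctions with at most $k$ generators, and let $\tilde\lambda_k$ be the infimum over all junctions with at most $k$ generators. Set
\begin{equation}\label{eq:pstar}
p_*=\min_{k\ge3}\ \min\Bigl\{\frac{k-1}{1-\lambda_k},\ \frac{dk}{1-\tilde\lambda_k}\Bigr\}\in(2,\infty].
\end{equation}
\end{definition}

A common translation of the generators does not change a junction. Three points that are not collinear lie on a circle, and the middle one of three collinear points can be dropped. Hence $\tilde\lambda_3=\lambda_3$.

The formula weighs severity against rarity. A junction that persists from scale $1$ down to scale $r$ amplifies the field by $r^{\lambda(J)-1}$. This happens when $k$ seeds are equidistant from the point up to an error $r$, which has probability of order $r^{k-1}$. It also happens when $k$ seeds lie within distance $r$ of the point, which has probability of order $r^{dk}$.

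\subsection{Main Theorems}

The origin is almost surely interior to a grain, so $\nabla\chi(0)$ is well defined.

\begin{theorem}\label{thm:tail}
For every $d\ge2$ and every grain law,
\[
\lim_{t\to\infty}\frac{\log\PP(|\nabla\chi(0)|>t)}{\log t}=-p_* .
\]
In particular, $\langle|\nabla\chi|^p\rangle$ is finite for $0<p<p_*$ and infinite for $p>p_*$.
\end{theorem}

The next theorem evaluates the exponents. Put $\sigma=\arcsin\frac{\beta-\alpha}{\beta+\alpha}$.

\begin{theorem}\label{thm:exp}
Let $d\ge2$.
\begin{enumerate}
\item If every matrix in $\cS$ has anisotropy at most $15$, then $\lambda_3>1/2$ and $p_*>3$.
\item If $\alpha I,\beta I\in\cS$, then $p_*\le3\pi/(2\sigma)$, and this bound tends to $3$ as $\beta/\alpha\to\infty$. If in addition $d=2$ and all matrices in $\cS$ are isotropic, then
\[
p_*=\frac{3\pi}{2\sigma}.
\]
\item If $\cS$ contains all rotations of a matrix of anisotropy $\kappa>1$, then
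\[
\lambda_3\le\frac{2\pi}{3\log\frac{1+3\kappa}{4}} .
\]
Thus $\lambda_3<1/2$ for $\kappa\ge88$, and $p_*\to2$ as $\kappa\to\infty$.
\end{enumerate}
\end{theorem}

Divide $\Rd$ into the standard grid of cubes of side $1/N$. Let $A_N$ equal, on each cube, the value of $A$ at its center. Let $\chi_N$ and $\overline{A_N}$ be the exact corrector and effective tensor of this voxel image. In the periodic model, let $P_N$ be the projection onto Fourier modes of length at most $N$.

\begin{theorem}\label{thm:rate}
If $0<s\le1/2$ and $s<\lambda_3$, then for all $N\ge1$
\begin{align}
\langle|\nabla\chi-\nabla\chi_N|^2\rangle^{1/2}&\le CN^{-s},\label{eq:voxel}\\
\langle|\nabla\chi-\nabla P_N\chi|^2\rangle^{1/2}&\le CN^{-s}\qquad\text{(periodic model)},\label{eq:fourier}
\end{align}
and $\EE|\overline A-\overline{A_N}|\le CN^{-2s}$. If $\cS$ has more than one element, then neither \eqref{eq:voxel} nor \eqref{eq:fourier} holds for any $s>\min(1/2,\lambda_3)$.
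\end{theorem}

In every dimension, $\lambda_3$ is determined by the roots of one scalar equation, namely \eqref{eq:char} below. Theorems \ref{thm:tail} and \ref{thm:rate} are proved in Appendix \ref{app:B}, and Theorem \ref{thm:exp} in Appendix \ref{app:C}.

\section{Consequences for Learning}\label{sec:L}

\subsection{Resolution of the Input}

\begin{corollary}
In the periodic model, suppose that the grains have anisotropy at most $15$. For every $N$ there is a Fourier neural operator $\Psi$ with
\[
\EE\,\|\nabla\chi-\nabla\Psi(A_N)\|_{L^2(\Td)}^2\le C/N .
\]
\end{corollary}

\begin{proof}
The voxel coefficients of resolution $N$ form a compact subset of $L^2$. By the universal approximation theorem of \cite{BKRST}, some $\Psi$ approximates their correctors in $\dot H^1$ with uniform error at most $N^{-1/2}$. Now apply \eqref{eq:voxel} with $s=1/2$.
\end{proof}

The corollary bounds the error due to grid ambiguity. It does not bound the size of $\Psi$. The lower bounds of Theorem \ref{thm:rate} concern the voxel solution and Fourier truncation, and a predictor that reconstructs the grain boundaries may do better.

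\subsection{Discussion}

The table compares three integrability thresholds for planar isotropic media.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
$\beta/\alpha$ & Measurable: $2K/(K-1)$ & Checkerboard: $\pi/\sigma$ & Random Voronoi: $3\pi/(2\sigma)$\\
\hline
$2$ & $6.83$ & $9.24$ & $13.87$\\
$10$ & $2.92$ & $3.28$ & $4.92$\\
$100$ & $2.22$ & $2.29$ & $3.44$\\
$\to\infty$ & $2$ & $2$ & $3$\\
\hline
\end{tabular}
\end{center}

The grain law used in \cite{BKRST} has eigenvalues distributed uniformly between $\exp(-1)$ and $\exp(1)$. Its anisotropy is at most $\exp(2)<15$. For this law the resolution rate is therefore $N^{-1/2}$, and $3<p_*<5.45$. In particular $\langle|\nabla\chi|^{10}\rangle=\infty$, which calls for care when errors are reported in $W^{1,10}$. These statements apply to that grain law in the models of Section \ref{sec:M}. The data sets of \cite{BKRST} use exactly five seeds and are not an instance of those models.

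\section{Conclusions}

For Poisson--Voronoi polycrystals, the effect of corners is described by two exponents. The tail of the field is governed by $p_*$, which can be decided by junctions that never occur exactly. The resolution rate is governed by triple junctions alone, and these do not lower it when the anisotropy is at most $15$.

Three questions remain open. The anisotropy at which triple junctions can first lower the rate lies between $15$ and $88$, and we have not located it. We do not know whether the planar formula for $p_*$ holds for isotropic grains when $d\ge3$. Finally, our proofs use the De Giorgi--Nash estimate, so elasticity requires a further argument.

\appendix
\section{Proofs of Stability Estimates}\label{app:A}

Let $B_r$ be the open ball of radius $r$ about the origin, and let $B=B_1$. For a weak solution $v$ of $\nabla\cdot(A\nabla v)=0$, write
\[
E(r)=\Bigl(\frac1{|B_r|}\int_{B_r}|\nabla v|^2\Bigr)^{1/2}.
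\]
In probabilistic statements, $v$ is the function $u$ of \eqref{eq:cell}. We use four known facts. In the first three, $v$ is a solution in $B_R$, $r\le R$, and the constants depend only on $d,\alpha,\beta$.

\begin{itemize}
\item[(F1)] There is $\gamma\in(0,1)$ with $E(r)\le C(R/r)^{1-\gamma}E(R)$. This follows from the De Giorgi--Nash and Caccioppoli estimates \cite{GT}.
\item[(F2)] If $A$ depends on only one Cartesian coordinate, in any orthonormal frame, then $E(r)\le CE(R)$ \cite{CKV}.
\item[(F3)] There is $q_0>2$ such that the $L^{q_0}$ mean of $|\nabla v|$ over $B_{3R/4}$ is at most $CE(R)$. Also, if $w\in H_0^1(B)$ solves $-\nabla\cdot(A\nabla w)=\nabla\cdot F$, then $\|\nabla w\|_{L^{q_0'}}\le C\|F\|_{L^{q_0'}}$, where $q_0'$ is the conjugate exponent \cite{Meyers}. We take $q_0$ so close to $2$ that $W^{1,q_0'}(B)\subset L^2(B)$.
\item[(F4)] For each $R$, the random variable $E(R)$ has finite moments of all orders. In the periodic model it is bounded. In the whole space, Poisson--Voronoi media satisfy a multiscale Poincar\'e inequality with a rapidly decaying weight \cite{DG}, and the moment bounds follow from the mean-value property and the bounds on the minimal radius in \cite{GNO}.
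\end{itemize}

We encode a change of scale as a linear operator. Let $X=H^{1/2}(\partial B;\mathbb C)/\mathbb C$. Given a coefficient $A$ on $B$ and $f\in X$, let $v$ be the solution with trace $f$, and let $T_Af$ be the trace of $v(\cdot/2)$. If $v$ is a solution in $B_R$ and $f_r$ is the trace of $v(r\,\cdot)$, then
\begin{equation}\label{eq:zoom}
f_{r/2}=T_{A(r\cdot)}f_r,\qquad c\,rE(r)\le\|f_r\|_X\le C\,rE(r)\qquad(r\le R).
\end{equation}

\begin{lemma}\label{lem:T}
The operators $T_A$ are compact and uniformly bounded, and
\[
\|T_A-T_{A'}\|\le C\|A-A'\|_{L^1(B)}^{1/2-1/q_0}.
\]
If $J$ is invariant under dilations, then $2^{-\lambda(J)}$ is the larger of $1/2$ and the spectral radius of $T_J$. On such coefficients, $\lambda(J)\ge\gamma$ and $\lambda$ is continuous in $L^1(B)$.
\end{lemma}

\begin{proof}
Boundedness follows from the energy estimate, and compactness from the Caccioppoli and Rellich theorems. Let $v,v'$ be the solutions for $A,A'$ with trace $f$. Then $w=v-v'$ solves the problem in (F3) with $F=(A-A')\nabla v'$. By H\"older's inequality and the first part of (F3),
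\[
\|F\|_{L^{q_0'}(B)}+\|F\|_{L^2(B_{3/4})}\le C\|A-A'\|_{L^1(B)}^{1/2-1/q_0}\|f\|_X .
\]
The second part of (F3) bounds $\|w\|_{L^2(B)}$ by the same quantity. Caccioppoli's inequality then bounds $\|\nabla w\|_{L^2(B_{1/2})}$.

Let $J$ be invariant under dilations. By (F1) and \eqref{eq:zoom}, the spectral radius of $T_J$ is at most $2^{-\gamma}$. A homogeneous solution of degree $z$ gives the eigenvalue $2^{-z}$. Conversely, let $\zeta\ne0$ be an eigenvalue. Since $\zeta\ne1$, we may add a constant to the corresponding solution so that $v(y/2)=\zeta v(y)$. This relation extends $v$ to a solution on $\Rd$. The solutions satisfying it form a finite-dimensional space, on which dilations act as a continuous one-parameter group. An eigenvector of the generator is homogeneous, with a degree $z$ such that $2^{-z}=\zeta$. Finally, the spectral radius is continuous on compact operators, because their nonzero spectrum consists of isolated eigenvalues \cite[Chapter IV]{Kato}.
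\end{proof}

Order the seeds $x_1,x_2,\dots$ by their distances $\ell_1\le\ell_2\le\cdots$ from the origin, and put $g_i=\ell_i-\ell_1$. By the triangle inequality,
\begin{equation}\label{eq:gap}
\text{grain $i$ can meet $B_r$ only if } g_i<2r .
\end{equation}
The constant in the next lemma does not depend on the positions of the seeds, however degenerate they are.

\begin{lemma}\label{lem:decay}
Suppose that at most $k$ grains meet $B_R$, and let $\lambda<\tilde\lambda_k$. Then every solution in $B_R$ satisfies
\[
E(r)\le C(R/r)^{1-\lambda}E(R)\qquad(r\le R),
\]
with $C$ depending only on $d,\alpha,\beta,\cS,k,\lambda$. If $R\le\ell_1$, it suffices that $\lambda<\lambda_k$. If $k\le2$, one may take $\lambda=1$.
\end{lemma}

\begin{proof}
The last assertion is (F2). For the others, we first show that $A$ is close to a junction at most scales.

Fix $\eta\in(0,1/2)$. For two grains meeting $B_R$, let $\delta_{ij}$ be the distance from the origin to their bisecting hyperplane. Call $r\le R$ \emph{good} if no $\delta_{ij}$ lies in $(\eta r,r]$. Let $r$ be good, and let $I$ index the grains that meet $B_r$. For $i,j\in I$ the bisector meets $B_r$, so $\delta_{ij}\le\eta r$. Translating these bisectors to the origin gives the junction with generators $(x_i)_{i\in I}$. This junction is within $C\eta$ of $A(r\,\cdot)$ in $L^1(B)$.

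Suppose also that $r\le\ell_1$, and put $a_i=x_i/\ell_i$. Then
\[
|(x_i-x_j)-\ell_i(a_i-a_j)|=|\ell_i-\ell_j|=\frac{2\delta_{ij}|x_i-x_j|}{\ell_i+\ell_j}\le\eta|x_i-x_j| .
\]
So the $a_i$ are distinct, and replacing $x_i$ by $a_i$ rotates each bisector by at most $\arcsin\eta$. Hence $A(r\,\cdot)$ is within $C\eta$ of an inscribed junction.

Let $\mathcal J$ be the closure in $L^1(B)$ of the relevant class of junctions. It is compact, being bounded in $BV$. By Lemma \ref{lem:T}, there is $\lambda'>\lambda$ such that the operators $T_J$, $J\in\mathcal J$, form a compact set and have spectral radii less than $2^{-\lambda'}$. Their resolvents are uniformly bounded on the circle of that radius, so $\|T_J^m\|\le C2^{-m\lambda'}$. Choose $m$ so that this is at most $\frac12 2^{-m\lambda}$.

By Lemma \ref{lem:T} again, we can now choose $\eta$ so that $\|f_{2^{-m}r}\|\le2^{-m\lambda}\|f_r\|$ for every good $r$. Among the scales $2^{-mj}R$, at most $k^2(1+\log_2(1/\eta))$ are not good, and each of these costs a bounded factor. Iterating and using \eqref{eq:zoom} proves the lemma.
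\end{proof}

In the whole-space model, the ordered distances $(\ell_1,\dots,\ell_k)$ have joint density
\begin{equation}\label{eq:density}
C\exp(-c\,\ell_k^d)\prod_{i\le k}\ell_i^{d-1}.
\end{equation}
Write $\hat t=\min(t,1/8)$. In the periodic model $\ell_1\le1/8$, so the variables $\hat\ell_i,\hat g_i$ are determined by the seeds in $B_{1/4}$. Their law is therefore bounded by a constant times their law in the whole space. We may thus use \eqref{eq:density} for upper bounds in both models.

\begin{lemma}\label{lem:moments}
If $0<p<p_*$, then $\EE|\nabla u(0)|^p<\infty$.
\end{lemma}

\begin{proof}
Choose $p<p_1<p_*$ and an integer $k\ge p_1+1$. Let $n(r)$ be the number of $i\le k$ with $g_i<2r$. Set
\[
b(r)=\begin{cases}n(r)-1,&r\le\ell_1,\\ d\,n(r),&r>\ell_1.\end{cases}
\]
The points $\ell_1$ and $g_i/2$ divide $(0,1/8]$ into at most $k+1$ intervals. On each such interval $(r,R]$ the function $b$ is constant, and
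\[
E(r')\le C(R/r')^{b/p_1}E(R)\qquad(r<r'\le R).
\]
If $n<k$, this follows from \eqref{eq:gap}, Lemma \ref{lem:decay} and \eqref{eq:pstar}. If $n=k$, it follows from (F1), since $b\ge p_1$. Multiplying these estimates gives
\[
|\nabla u(0)|^{p_1}\le CE(1)^{p_1}Z,\qquad Z=\exp\int_0^{1/8}b(r)\,\frac{dr}r .
\]
If $r>\ell_1$ and $g_i<2r$, then $\ell_i<3r$. Therefore
\[
b(r)\le\one_{\ell_1<r}+\sum_{i=2}^k\one_{g_i<2r}+(d-1)\sum_{i=1}^k\one_{\ell_i<3r},
\qquad
Z\le C\,\hat\ell_1^{-1}\prod_{i=2}^k\hat g_i^{-1}\prod_{i=1}^k\hat\ell_i^{1-d}.
\]
The singularities of the last product are cancelled by the density \eqref{eq:density}. Integrating in the variables $\ell_1,g_2,\dots,g_k$ shows that $\EE Z^\theta<\infty$ for every $\theta\in(0,1)$. H\"older's inequality and (F4) finish the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:Lq}]
Subtracting the two cell problems and testing with the difference of the correctors gives
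\begin{equation}\label{eq:energy}
\alpha^2\langle|\nabla u-\nabla u'|^2\rangle\le\langle|(A-A')\nabla u|^2\rangle .
\end{equation}
Apply H\"older's inequality and Lemma \ref{lem:moments} with $1/p=1/2-1/q$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:interface}]
We may assume $\delta<1/16$. Choose $s<\lambda<\lambda_3=\tilde\lambda_3$. At most two grains meet $B_{\hat g_3/2}$, and at most three meet $B_{\hat g_4/2}$. Lemma \ref{lem:decay} and (F1) give
\[
|\nabla u(0)|^2\le CE(1)^2\,Y,\qquad Y=\hat g_3^{2\lambda-2}\hat g_4^{2\gamma-2\lambda}.
\]
Let $G$ be the event $0\in\cN_\delta$. On $G$ we have $g_2\le\min(2\delta,g_3)\le C\delta^{2s}\hat g_3^{1-2s}$. By \eqref{eq:density}, the density of $(g_2,g_3,g_4)$ is at most $C\exp(-g_4)$. Hence, for $m\ge1$,
\[
\EE[\one_GY^m]\le C\delta^{2s}\iint_{0<g_3<g_4}\hat g_3^{1-2s}\,Y^m\exp(-g_4)\,dg_3\,dg_4 .
\]
For $m=1$ and small gaps, the power of $g_3$ is $2\lambda-2s-1>-1$, and the total degree of the integrand is $2\gamma-2s-1>-2$. Both inequalities are strict, so the integral is finite for some $m>1$.

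Let $m'$ be the conjugate exponent. The number $n$ of grains meeting $B_2$ has all moments, and $|\cN_\delta\cap B|\le Cn^2\delta$. Averaging over translations in $B$ and using (F4) gives
\[
\EE[\one_GE(1)^{2m'}]\le C\,\EE\bigl[|\cN_\delta\cap B|\,E(2)^{2m'}\bigr]\le C\delta .
\]
H\"older's inequality now yields $\langle\one_{\cN_\delta}|\nabla u|^2\rangle\le C\delta^{2s/m+1/m'}\le C\delta^{2s}$.

The corrector bound follows from \eqref{eq:energy}. Finally, $e\cdot(\overline{A'}-\overline A)e$ is the mean of $(A'-A)\nabla u\cdot\nabla u'$. This function is bounded in modulus by $C\one_{\cN_\delta}|\nabla u|^2+C|\nabla u-\nabla u'|^2$.
\end{proof}

\section{Proofs of Tail and Approximation Theorems}\label{app:B}

A junction may admit a singular solution that the corrector does not contain. For the lower bounds we show that a suitable arrangement of the surrounding grains excites it, and that the excitation survives the randomness of the seeds.

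Fix a nonconstant junction $J$, and let $M_1\ne M_2$ be two of its values. Put $A_\infty=M_1$ in the periodic model and $A_\infty=\overline A$ in the whole space. An \emph{environment} is a coefficient $\cA$ on $\Rd$ that equals $J$ on $B_2$ and $A_\infty$ outside some larger ball $B_L$. On $B_L$ it is required to be continuous almost everywhere, with finitely many values, all in $\cS$. Let $\bar u_e$ be the solution on $\Rd$ with $\nabla\bar u_e-e\in L^2(\Rd)$. By the Lax--Milgram lemma it exists and is unique up to a constant.

\begin{lemma}\label{lem:excite}
Let $\Lambda$ be a continuous linear functional on $H^1(B;\R)/\R$ that is nonzero on some solution for $J$ in $B_2$. Then $\Lambda(\bar u_e)\ne0$ for some environment and some unit vector $e$.
\end{lemma}

\begin{proof}
Let $\cA_0$ be the environment that equals $M_1$ on the annulus $D=B_L\setminus\overline{B_2}$. As $L\to\infty$, the rescaled coefficient $\cA_0(L\,\cdot)$ tends to a ball of $M_1$ in a matrix of $A_\infty$, and the rescaled gradients converge in $L^2$. Inside such an inclusion the field is constant and depends invertibly on $e$ \cite[Chapter 7]{Milton}. We can therefore fix $L\ge5$ so that, on some open subset of $D$, the vectors $\nabla\bar u_e$ span $\Rd$.

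Suppose that the conclusion fails. Choose a unit vector $\nu$ with $\nu\cdot(M_2-M_1)\nu\ne0$. In a small cube $Q\subset D$, replace $M_1$ by a laminate with normal $\nu$ and a fraction $t$ of $M_2$. As the layers become thin, the solutions converge weakly to those for the effective laminate tensor $M(t)$ in $Q$. So $\Lambda$ vanishes on these as well. The lamination formula \cite[Chapter 9]{Milton} gives
\[
\dot M:=M'(0)=M_2-M_1-\frac{(M_2-M_1)\nu\otimes(M_2-M_1)\nu}{\nu\cdot M_2\nu},
\]
and $\nu\cdot\dot M\nu\ne0$.

Let $w$ be the finite-energy function with $\int\cA_0\nabla w\cdot\nabla\varphi=\Lambda(\varphi)$ for all finite-energy $\varphi$. Differentiating at $t=0$ gives $\int_Q\dot M\nabla\bar u_e\cdot\nabla w=0$ for all $Q$ and $e$. Thus $\dot M\nabla w=0$ on an open subset of $D$, and on all of $D$ by analyticity. In particular, $\xi\cdot\nabla w=0$ in $D$ for some unit vector $\xi$.

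Define $\tilde w(y)=w(y+(3-\xi\cdot y)\xi)$ on $B_3$. It solves the equation with constant coefficient $M_1$. It agrees with $w$ on the part of $B_3\setminus\overline{B_2}$ where $\xi\cdot y>0$, and hence on that whole annulus by analyticity. Replacing $w$ by $\tilde w$ in $B_3$ gives a finite-energy solution of a homogeneous elliptic equation on $\Rd$, which must be constant. So $w$ is constant outside $B_2$. For every solution $v$ in $B_2$ it follows that $\Lambda(v)=\int_{B_2}J\nabla v\cdot\nabla w=0$, a contradiction.
\end{proof}

Let $J$ have $k$ generators. Put $b=k-1$ if $J$ is inscribed, and $b=dk$ otherwise.

\begin{lemma}\label{lem:insert}
Fix an environment $\cA$, a unit vector $e$ and $\eta>0$. There are $R,c>0$ such that, for every $r\in(0,1]$, the following hold together with probability at least $cr^b$:
\begin{enumerate}
\item[(a)] $\|A(R\rho\,\cdot)-J\|_{L^1(B)}\le\eta$ for all $\rho\in[r,1]$;
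\item[(b)] $\|(\nabla u)(R\,\cdot)-\nabla\bar u_e\|_{L^2(B)}\le\eta$;
\item[(c)] at most $k$ grains meet $B_{R/4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The event.} Measure lengths in units of $R$, and let $\eps>0$ be small. Let $D$ be $B_L\setminus B$ in the whole-space model, and the rescaled torus minus $B$ in the periodic model. Require the seeds in $D$ to be $\eps$-dense in $D$, each with a matrix within $\eps$ of the value of $\cA$ at its position. Require $B$ to contain exactly $k$ seeds $y_1,\dots,y_k$, with matrices within $\eps$ of those of $J$. If $J$ is inscribed, take $|a_i|=1$ and require
\[
\tfrac14<|y_1|<\tfrac13,\qquad \bigl||y_i|-|y_1|\bigr|\le\eps r,\qquad\bigl|y_i/|y_i|-a_i\bigr|\le\eps .
\]
Otherwise require $|y_i-\eps ra_i|\le\eps^2r$. Call this event $G$. For small $\eps$ it implies the conditioning in the periodic model. By the independence properties of the Poisson process, $\PP(G)\ge c(R,\eps)\,r^b$.

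\emph{The coefficient.} On $G$ the inner seeds lie in $B_{1/2}$, which gives (c). Their bisectors pass within $C\eps r$ of the origin, with normals within $C\eps$ of those of $J$. So the Voronoi coefficient of the inner seeds is within $C\eps$ of $J$ at every scale $\rho\ge r$.

For $1/4\le|y|\le1$, the nearest seed in $D$ is within $C\sqrt\eps$ of $y/|y|$. Since $J$ is invariant under dilations, the matrix of that seed also tends to $J(y)$ for almost every such $y$. Consequently, as $\eps\to0$, $A(R\,\cdot)$ tends to $\cA$ in $L^1(B\cup D)$, uniformly on $G$ and in $r$. This gives (a).

\emph{The solution, periodic model.} For fixed small $R$ and $\eps\to0$, the energy estimate shows that $u$ converges in $H^1$ to the cell solution for the periodized coefficient $\cA(\cdot/R)$. The corrector of the latter has energy at most $CR^d$. After rescaling, every weak limit as $R\to0$ is therefore a solution for $\cA$ whose gradient differs from $e$ by an $L^2$ function. The limit is thus $\bar u_e$, and Caccioppoli's inequality makes the convergence strong on $B$. Choosing first $R$ and then $\eps$ gives (b) on all of $G$.

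\emph{The solution, whole-space model.} We return to the original units. Let $A^0$ be a polycrystal with solution $u^0$. Construct $A$ from it by resampling the seeds in $B_{LR}$ independently, so that $G$ depends only on the new seeds. Almost surely $A-A^0$ has compact support, and
\begin{equation}\label{eq:local}
\alpha\|\nabla u-\nabla u^0\|_{L^2(\Rd)}\le\|(A-A^0)\nabla u^0\|_{L^2(\Rd)} .
\end{equation}
To see this, add a small zeroth-order term to both corrector equations. The difference of the regularized correctors decays exponentially, so the energy estimate gives \eqref{eq:local} for them. Their gradients converge in mean square as the term is removed \cite{JKO}, and Fatou's lemma applies along a subsequence.

Take any sequences $R\to\infty$, $\eps\to0$ and $r\in(0,1]$, and sample the new seeds conditionally on $G$. Almost surely, $A^0(R\,\cdot)$ H-converges to $\overline A$ and $(\nabla u^0)(R\,\cdot)\rightharpoonup e$ in $L^2_{\rm loc}$ \cite{JKO}. Also almost surely, balls centered in $B_\rho$ that contain no seed of $A^0$ have radius $o(\rho)$. It follows that $A=A^0$ outside $B_{(L+o(1))R}$. By locality of H-convergence, $A(R\,\cdot)$ H-converges to $\cA$.

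By \eqref{eq:local}, the rescaled difference of the gradients is bounded in $L^2(\Rd)$. As before, $(\nabla u)(R\,\cdot)$ converges weakly to $\nabla\bar u_e$. The convergence is strong on $B$, since the coefficients converge in $L^1(B_2)$. The sequence of values of $r$ was arbitrary. Hence, for some $R$ and $\eps$, property (b) has conditional probability at least $1/2$ given $G$, for every $r$.
\end{proof}

\begin{lemma}\label{lem:grow}
Let $\lambda(J)<\lambda<1$. There are a unit vector $e$ and $R,c>0$ such that, for every $j\ge0$, with probability at least $c\,2^{-jb}$,
\[
E(R)\ge c\quad\text{and}\quad E(2^{-i'}R)\ge c\,2^{(i'-i)(1-\lambda)}E(2^{-i}R)\quad\text{for }0\le i\le i'\le j .
\]
\end{lemma}

\begin{proof}
Let $\Pi$ be the spectral projection of $T_J$ for its eigenvalues of largest modulus, which is $2^{-\lambda(J)}$. Write $f^+=\Pi f$ and $f^-=f-f^+$. There are numbers $\theta_+>\theta_->2^{-\lambda}$ and an equivalent norm on $X$ for which
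\[
\|f\|=\max(\|f^+\|,\|f^-\|),\qquad\|T_Jf^+\|\ge\theta_+\|f^+\|,\qquad\|T_Jf^-\|\le\theta_-\|f^-\| .
\]
Every operator within $(\theta_+-\theta_-)/2$ of $T_J$ preserves the cone $\|f^-\|\le\|f^+\|$. On that cone it multiplies the norm by at least $2^{-\lambda}$.

The projection $\Pi$ is nonzero on the real or the imaginary part of a homogeneous solution. Apply Lemma \ref{lem:excite} to a suitable real coordinate of $\Pi$. We obtain an environment and a vector $e$ such that the trace $\bar f$ of $\bar u_e$ has $\bar f^+\ne0$. Then $T_J^{j_0}\bar f$ lies in the interior of the cone for some $j_0$.

Now use Lemma \ref{lem:insert} with small $\eta$ and $r=2^{-j_0-j}$. By (a), (b) and Lemma \ref{lem:T}, the trace of $u$ at scale $2^{-j_0}R$ lies in the cone and has norm bounded below. By (a), it stays in the cone for the next $j$ steps. Rename $2^{-j_0}R$ as $R$ and apply \eqref{eq:zoom}.
\end{proof}

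\begin{proof}[Proof of Theorem \ref{thm:tail}]
Lemma \ref{lem:moments} and Chebyshev's inequality show that the upper limit is at most $-p_*$. This completes the proof if $p_*=\infty$.

Otherwise, take any junction with $\lambda(J)<\lambda<1$, and put $r=2^{-j}R$ with $j\ge1$. On the event of Lemma \ref{lem:grow} we have $E(r)\ge c\,2^{j(1-\lambda)}$ and $E(2r)\le CE(r)$. By (F3), the $L^{q_0}$ mean of $|\nabla u|$ over $B_r$ is at most $CE(r)$. H\"older's inequality then shows that $|\nabla u|\ge E(r)/2$ on a fixed fraction of $B_r$. By translation invariance,
\[
\PP\bigl(|\nabla u(0)|\ge c\,2^{j(1-\lambda)}\bigr)\ge c\,2^{-jb}\qquad\text{for all }j\ge1 .
\]
So the lower limit is at least $-b/(1-\lambda)$. Let $\lambda$ decrease to $\lambda(J)$ and optimize over $J$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
\emph{Upper bounds.} The coefficient $A_N$ equals $A$ outside $\cN_{\sqrt d/N}$, so Proposition \ref{prop:interface} gives \eqref{eq:voxel} and the bound for $\overline{A_N}$. Applied to $A'=A(\cdot+h)$, it gives
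\begin{equation}\label{eq:shift}
\langle|\nabla\chi(\cdot+h)-\nabla\chi|^2\rangle\le C|h|^{2s}.
\end{equation}
Averaging over $|h|<1/N$ and using Plancherel's identity gives \eqref{eq:fourier}.

\emph{A rate implies regularity.} Let $(\nabla\chi)_r$ be the mean of $\nabla\chi$ over $B_r$, and set
\[
\cE(r)=\EE\,\frac1{|B_r|}\int_{B_r}|\nabla\chi-(\nabla\chi)_r|^2 .
\]
We claim that either \eqref{eq:voxel} or \eqref{eq:fourier}, with any $s\in(0,1)$, implies $\cE(r)\le Cr^{2s}$. In the Fourier case, summing over dyadic frequency shells gives \eqref{eq:shift}, and the claim follows.

In the voxel case, the expected error is the same in each voxel. Inside a voxel, the entries of $\nabla\chi_N$ solve an equation with constant coefficients. Interior estimates on the inscribed ball give, for integers $m\ge2$,
\[
\cE\Bigl(\frac1{2mN}\Bigr)\le Cm^{-2}\,\cE\Bigl(\frac1{2N}\Bigr)+Cm^dN^{-2s}.
\]
Fix $m$ large and iterate over $N=m^i$ to obtain the claim. It remains to bound $\cE$ from below.

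\emph{Triple junctions.} Suppose $\lambda_3<\lambda<1$, and choose an inscribed junction with three generators and $\lambda(J)<\lambda$. Then $b=2$. Fix $m$ so large that, on the event of Lemma \ref{lem:grow}, $E(2^{-m}r)\ge2E(r)$ for $r=2^{m-j}R$ and $j\ge m$. The mean of $\nabla u$ over $B_r$ has modulus at most $E(r)$. So its mean square oscillation on $B_r$ is at least $2^{-md}E(r)^2$. Hence $\cE(r)\ge c\,r^2r^{2\lambda-2}$ along this sequence of radii, which rules out $s>\lambda_3$.

\emph{Flat interfaces.} Let $J$ consist of two half-spaces with normal $\nu$ and values $M_1,M_2\in\cS$, where $(M_1-M_2)\nu\ne0$. It has a piecewise linear solution whose normal derivative jumps. Solutions for two half-spaces satisfy interior $C^2$ estimates on each side of the interface, by tangential differentiation and the equation. The jump at the origin is therefore a continuous functional of the trace on $\partial B$. Lemma \ref{lem:excite} gives an environment for which $\nabla\bar u_e$ jumps at the origin.

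Apply Lemma \ref{lem:insert} with $r=1$. If $\eta$ is small, then on its event $\nabla u$ jumps across the interface in $B_{R/4}$. Otherwise, by (c), the rescaled solutions would be bounded in $C^{1,1}(B_{1/8})$ along a sequence $\eta\to0$, and their limit $\bar u_e$ would be $C^1$. So with positive probability $\nabla\chi$ jumps across an open piece of a grain boundary. Averaging over translations and using Fatou's lemma gives $\liminf_{r\to0}\cE(r)/r>0$. This rules out $s>1/2$.
\end{proof}

\section{Proofs for Junction Exponents}\label{app:C}

We first derive the equation for the degrees of a planar triple junction. Identify $\R^2$ with $\mathbb C$. Let unit vectors $e_1,e_2,e_3,e_4=e_1$, in counterclockwise order, bound three sectors with angles in $(0,\pi]$ and matrices $M_j$. At most one angle equals $\pi$.

Let $L_j$ be a positive multiple of $M_j^{-1/2}$. It maps sector $j$ to a sector of angle $\omega_j\in(0,\pi]$ with isotropic conductivity $m_j=\sqrt{\det M_j}$. At most one $\omega_j$ equals $\pi$. Put
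\[
\Omega=\sum_j\omega_j,\qquad\tau=\sum_j\log\frac{|L_je_{j+1}|}{|L_je_j|}.
\]
Choose the multiples so that $\varrho=|L_jy|$ is continuous across $e_2$ and $e_3$. Place the image sectors side by side, with polar angle $\vartheta\in[0,\Omega]$. After a full turn, $\varrho$ has been multiplied by $\exp\tau$.

A solution of degree $z$ has the form $\varrho^z\phi(\vartheta)$, where $\phi''=-z^2\phi$ in each sector. Writing $m$ for the piecewise constant conductivity, the transmission conditions say that $\phi$ and $m\phi'$ are continuous and that
\begin{equation}\label{eq:floquet}
(\phi,m\phi')(\Omega)=\exp(-z\tau)\,(\phi,m\phi')(0).
\end{equation}
The product of the three transfer matrices has determinant $1$ and the eigenvalue $\exp(-z\tau)$. Computing half its trace gives
\begin{equation}\label{eq:char}
C_1C_2C_3-\sum_{i<j}\frac12\Bigl(\frac{m_i}{m_j}+\frac{m_j}{m_i}\Bigr)S_iS_jC_k=\cosh(z\tau),
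\end{equation}
where $C_j=\cos z\omega_j$, $S_j=\sin z\omega_j$, and $k$ is the index other than $i,j$. The next lemma holds for arbitrary values of the $m_j$.

\begin{lemma}\label{lem:triple}
If each $M_j$ has anisotropy at most $15$, there is no nonzero solution of degree $z$ with $0<\operatorname{Re}z\le1/2$.
\end{lemma}

\begin{proof}
\emph{Step 1: $\tau^2\le\pi\Omega$.} Up to a positive factor, $L_jy=y+\nu_j\bar y$ with $\frac{1+|\nu_j|}{1-|\nu_j|}\le\sqrt{15}$. Hence
\[
\tau+i(\Omega-2\pi)=\sum_j\bigl[\log(1+\nu_j\bar e_{j+1}^2)-\log(1+\nu_j\bar e_j^2)\bigr].
\]
In the hyperbolic metric $|dw|/\operatorname{Re}w$, the disc $|w-1|\le|\nu_j|$ has diameter at most $\frac12\log15$. This metric dominates $|dw|/|w|$, so each bracket has modulus at most $\frac12\log15$. Therefore
\[
\tau^2+(\Omega-2\pi)^2\le\tfrac94(\log15)^2<\tfrac74\pi^2\le\pi\Omega+(\Omega-2\pi)^2 .
\]
The last inequality holds because the two sides differ by $(\Omega-3\pi/2)^2$.

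\emph{Step 2: real degrees.} If $z\in(0,1/2]$, all $C_j$ and $S_j$ are nonnegative. The left side of \eqref{eq:char} is then less than $1$, and the right side is at least $1$. Taking conjugates if necessary, we may thus assume that $z=\xi+i\eta$ with $0<\xi\le1/2$ and $\eta>0$.

\emph{Step 3: the right side of \eqref{eq:char} is in the closed first quadrant.} In each sector write $\phi=\phi_++\phi_-$, with $\phi_\pm$ a multiple of $\exp(\pm iz\vartheta)$. The function
\[
F=\operatorname{Re}\frac{\bar\phi\,m\phi'}{iz}=m\bigl(|\phi_+|^2-|\phi_-|^2\bigr)
\]
is continuous on $[0,\Omega]$. Its derivative $F'=-2\eta m(|\phi_+|^2+|\phi_-|^2)$ is negative and at most $-2\eta|F|$. By \eqref{eq:floquet}, $F(\Omega)=\exp(-2\xi\tau)F(0)$, so $F$ has no zero. Integrating $|F'/F|\ge2\eta$ gives $\eta\Omega\le\xi|\tau|$. By Step 1, $\eta|\tau|\le\tau^2/(2\Omega)\le\pi/2$. The claim follows from
\[
\cosh(z\tau)=\cosh(\xi|\tau|)\cos(\eta|\tau|)+i\sinh(\xi|\tau|)\sin(\eta|\tau|).
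\]

\emph{Step 4: the left side is not.} For $0<x\le\pi/2$ and $y>0$,
\begin{align*}
\cos(x+iy)&=\cos x\cosh y-i\sin x\sinh y,\\
-i\sin(x+iy)&=\cos x\sinh y-i\sin x\cosh y .
\end{align*}
It follows that $-\pi/2\le\arg(-iS_j)\le\arg C_j<0$, and the first inequality is strict if $\omega_j<\pi$. The left side of \eqref{eq:char} is a positive combination of $C_1C_2C_3$ and the three numbers $(-iS_i)(-iS_j)C_k$. Adding the arguments of the factors, we find that all four arguments lie in $(-3\pi/2,0)$. They also lie in an interval of length less than $\pi$, whose upper endpoint is the argument of $C_1C_2C_3$. So the combination is nonzero and has an argument in $(-3\pi/2,0)$. This contradicts Step 3.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
\emph{Part 1.} A junction with at most three generators depends only on the projection onto a plane. In that plane it is constant on three sectors with angles in $(0,\pi]$, after subdividing a sector if necessary. Coefficients of this form with values in $\cS$ make up a compact subset of $L^1(B)$. By Lemma \ref{lem:T}, it suffices to prove that $\lambda(J)>1/2$ for each of them.

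Let $v$ be a homogeneous solution with $0<\operatorname{Re}z<1$. By difference quotients, its derivative in a direction orthogonal to the plane is again an $H^1_{\rm loc}$ solution. That derivative is locally bounded \cite{GT} and homogeneous of a degree with negative real part, so it vanishes. Thus $v$ solves the planar problem whose matrices are the compressions of the $M_j$ to the plane. Compression does not increase anisotropy, so Lemma \ref{lem:triple} applies and $\lambda_3>1/2$.

The terms of \eqref{eq:pstar} with $k=3$ now exceed $4$. Those with $k\ge4$ are at least $3/(1-\gamma)$. Hence $p_*>3$.

\emph{Part 2.} For the checkerboard, measure the polar angle $\vartheta$ from the middle of a quadrant of conductivity $\beta$. Take $\phi=\cos z\vartheta$ in that quadrant and a multiple of $\sin z(\pi/2-\vartheta)$ in the next, and extend by $\phi(\vartheta+\pi)=-\phi(\vartheta)$. The transmission conditions reduce to $\tan^2(z\pi/4)=\alpha/\beta$, which holds for $z=1-2\sigma/\pi$. Therefore $p_*\le3/(1-z)=3\pi/(2\sigma)$ in every dimension.

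Now let $d=2$ and let $J=m(\vartheta)I$ be any junction. The periodic problem $(m\phi')'=-z^2m\phi$ is self-adjoint, so we may take $z>0$ and $\phi$ real. Define the angle $\Theta$ by $(\phi,\phi'/z)=\rho(\sin\Theta,\cos\Theta)$ with $\rho>0$. Within a sector, $\Theta'=z$. At an interface, $\Theta$ stays in its quadrant while $\tan\Theta$ is multiplied by the ratio $m_+/m_-$ of the conductivities. Its jump is thus at most
\[
\arcsin\frac{|m_+-m_-|}{m_++m_-}\le\min\Bigl\{\sigma,\ \frac12\Bigl|\log\frac{m_+}{m_-}\Bigr|\Bigr\}.
\]
Since $\int m\phi=0$, the function $\phi$ has a zero. The angle $\Theta$ crosses multiples of $\pi$ only upward, so it gains at least $2\pi$ in a full turn. Hence $2\pi(1-z)$ is at most the sum of the jumps.

With at most $k$ interfaces, this gives $1-\lambda_k\le1-\tilde\lambda_k\le k\sigma/(2\pi)$. Every term of \eqref{eq:pstar} with $k\ge4$ is therefore at least
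\[
\frac{2\pi(k-1)}{k\sigma}\ge\frac{3\pi}{2\sigma}.
\]
For $k=3$ we need $1-\lambda_3\le4\sigma/(3\pi)$. If $\sigma\ge3\pi/8$, this follows from Part 1. Suppose that $\sigma<3\pi/8$. The two jumps next to the sector of intermediate conductivity add up to at most $\frac12\log(\beta/\alpha)=\operatorname{artanh}(\sin\sigma)$. This is a convex function of $\sigma$ that vanishes at $0$. At $\sigma=3\pi/8$ it is less than $1.62$, whereas $5\sigma/3>1.96$ there. So it is at most $5\sigma/3$ on the whole interval. The three jumps then add up to at most $8\sigma/3$, as required.

\emph{Part 3.} Form the pinwheel in the plane of the extreme eigenvectors of the crystal. In its first sector take $e_1=(1,0)$, $e_2=(-1/2,\sqrt3/2)$ and $L_1=\operatorname{diag}(\kappa^{-1/2},1)$. By symmetry all $m_j$ are equal and $\tau=\frac32\log\frac{1+3\kappa}4$. The function $\phi=\exp(iz\vartheta)$ satisfies \eqref{eq:floquet} for $z=2\pi i/(\tau+i\Omega)$. Hence
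\[
\lambda_3\le\operatorname{Re}z=\frac{2\pi\Omega}{\tau^2+\Omega^2}\le\frac\pi\tau ,
\]
which is the stated bound. For $\kappa\ge88$ we have $(1+3\kappa)/4>66>\exp(4\pi/3)$, so $\lambda_3<1/2$. Finally, $2<p_*\le2/(1-\lambda_3)$, and the right side tends to $2$ as $\kappa\to\infty$.
\end{proof}

\end{document}
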